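# Score Regularity for Riemannian Flow Matching without a Smooth Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation bounds for Riemannian flow matching use an integrable score of the interpolating density $p_t$, and obtain it by differentiating a smooth prior. We show that curvature can take the place of the prior. On the sphere and on hyperbolic space of dimension $d\ge7$, the geodesic interpolant of any two compactly supported $L^2$ densities satisfies
$$\int_\delta^{1-\delta}\mathbb E\|\operatorname{grad}\log p_t(X_t)\|\,dt\le C\|p_0\|_2\|p_1\|_2 .$$
This gain of one derivative is optimal. It fails in Euclidean space, on flat tori and on the SPD manifold, where Hölder continuous endpoints can have no integrable score at any time. We also show that endpoints of finite $(d-1)$-energy, which may be singular, have an absolutely continuous interpolant at almost every time. The exponent $d-1$ is sharp. As an application, we bound the total variation error of the Euler sampler on the sphere when neither endpoint is smooth.

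## 1 Introduction

Riemannian flow matching (RFM; Chen and Lipman, 2024) joins independent samples $X_0\sim\pi_0$ and $X_1\sim\pi_1$ by a geodesic $(X_t)$ and learns its conditional mean velocity. In the total variation (TV) analysis of Guan, Balasubramanian and Ma (2026), every velocity error is multiplied by the score of the density $p_t$ of $X_t$. They bound this score for the uniform prior on the sphere and for a Riemannian Gaussian prior on Hadamard manifolds. Their general compact bound starts from the Fisher information of the prior. In each case the regularity comes from $\pi_0$, and curvature appears as a cost.

When flow matching connects two data distributions, there is no smooth prior to differentiate. We ask: *can the geometry alone make the score integrable?*

We prove that it can on $S^d$ and $\mathbb H^d$ for $d\ge7$, and that it cannot on a manifold with a Euclidean factor. The difference is visible in the formula $X_t=aX_0+bX_1$. In flat space the coefficients depend only on $t$. On the sphere and the hyperboloid they also depend on the distance between the endpoints. This random distance acts as a second averaging parameter, and the two parameters together gain a full derivative.

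**Related works.** Euclidean regularity theory for flow matching usually rests on Gaussian smoothing; see Stéphanovitch (2026) for sharp Lipschitz estimates. Stochastic interpolants (Albergo, Boffi and Vanden-Eijnden, 2023) add Gaussian noise to smooth the path between two data laws. The TV stability inequality that we use is due to Li, Di and Gu (2025) in $\mathbb R^d$ and to Guan et al. (2026) on manifolds.

For rough endpoints, the closest result we know is the velocity averaging lemma of Golse, Lions, Perthame and Sentis (1988). In $\mathbb R^d$, the density $p_t$ is a velocity average of a solution of the free transport equation. For compactly supported $L^2$ endpoints it therefore gains half a derivative at almost every time, which is too little to define a score.

Christ (2020) proved that curvature of a planar three-web gives a trilinear smoothing inequality with a small, unspecified exponent. Greenleaf, Iosevich and Taylor (2019) obtain densities for functions of two independent fractal samples. Their method needs smoothing by the operator obtained when the value of the function is fixed. For $X_t$ that operator is a change of variables, which does not smooth.

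Our proof uses the dyadic argument of Tomas (1975), in the form with Morrey-type weights developed by Chanillo and Sawyer (1990) and Chiarenza and Ruiz (1991). As in Heo, Nazarov and Seeger (2011), the fast Fourier decay of surface measure in high dimension is what allows an endpoint estimate.

## 2 Basics and Problem Formulation

### 2.1 Riemannian Geometry Basics

Let $n=d+1$. We realize $M=S^d$ or $\mathbb H^d$ as $\{q=1\}\subset\mathbb R^n$. Here $q(x)=\langle x,x\rangle$ is $|x|^2$ for the sphere. For hyperbolic space it is $x_1^2-x_2^2-\dots-x_n^2$, and we take the sheet $x_1>0$. In both cases the Riemannian volume is $dV=2\delta(q-1)\,dx$. A dot denotes the Euclidean inner product.

Put $u(x,y)=\operatorname{dist}(x,y)^2$ on the sphere and $u(x,y)=-\operatorname{dist}(x,y)^2$ on hyperbolic space. Then $\langle x,y\rangle=\cos\sqrt u$, and the minimizing geodesic from $x$ to $y$ is
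$$t\mapsto ax+by,\qquad a(t,u)=\frac{\sin((1-t)\sqrt u)}{\sin\sqrt u},\qquad b(t,u)=\frac{\sin(t\sqrt u)}{\sin\sqrt u}.\tag{1}$$
The coefficients are positive and analytic for $0<t<1$ and $u<\pi^2$. They satisfy $a^2+b^2+2ab\cos\sqrt u=1$.

### 2.2 Riemannian Flow Matching

For independent $X_0\sim\pi_0$ and $X_1\sim\pi_1$, let $\pi_t$ be the law of $X_t=\operatorname{Exp}_{X_0}(t\operatorname{Log}_{X_0}X_1)$. The RFM field is $v_t(z)=\mathbb E[\dot X_t\mid X_t=z]$.

If the endpoints have densities $p_0,p_1$, invariance of the Liouville measure under the geodesic flow gives
$$p_t(z)=\int_{T_zM}p_0(\operatorname{Exp}_z(-t\nu))\;p_1(\operatorname{Exp}_z((1-t)\nu))\;\mathcal D(\nu)\,d\nu .\tag{2}$$
The Jacobian $\mathcal D(\nu)$ is $(\sin|\nu|/|\nu|)^{d-1}\mathbf 1_{|\nu|<\pi}$ on the sphere and $(\sinh|\nu|/|\nu|)^{d-1}$ on hyperbolic space. Inserting a factor $\nu$ in (2) gives the flux $p_tv_t$, and $\partial_tp_t+\operatorname{div}(p_tv_t)=0$.

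We say that the score is integrable if $p_t\in W^{1,1}$. In that case $\mathbb E\|\operatorname{grad}\log p_t(X_t)\|=\|\operatorname{grad}p_t\|_1$. Throughout, $0<\delta<1/2$, $I=[\delta,1-\delta]$ and $\tau=t-\frac12$.

## 3 Score Regularity: Spheres and Hyperbolic Spaces

**Assumption 1.** We have $d\ge7$. Either $M=S^d$, or $M=\mathbb H^d$ and both endpoint laws are supported in a fixed ball.

Constants may depend on $d$, $\delta$, the radius of this ball, and the parameter $\kappa$ below.

**Theorem 1.** *Under Assumption 1, let $p_0,p_1\in L^2$. Then $p_t\in W^{1,1}$ for almost every $t$, and for every $\kappa\in(0,1)$,*
$$\int_I|\tau|^{\kappa}\,\|\operatorname{grad}p_t\|_1^2\,dt\le C\|p_0\|_2^2\|p_1\|_2^2 .\tag{3}$$
*In particular,*
$$\int_I\mathbb E\|\operatorname{grad}\log p_t(X_t)\|\,dt\le C\|p_0\|_2\|p_1\|_2 .$$
*If $p_1$ is bounded, then also*
$$\int_I|\tau|^{1+\kappa}\,\|\operatorname{grad}p_t\|_2^2\,dt\le C\|p_0\|_2^2\|p_1\|_\infty^2 .\tag{4}$$
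*Estimates (3) and (4) also hold with $\nabla(p_tv_t)$ in place of $\operatorname{grad}p_t$.*

On the sphere, suppose $0<m_1\le p_0,p_1\le M_1$. Then $p_t\ge m_1^2\operatorname{Vol}(S^d)$, so by (4) the Fisher information of $p_t$ is finite at almost every time. This is the quantity $L_t^{\rm score}$ of Guan et al., now controlled for merely measurable endpoints.

The derivative can also be used to admit singular endpoints.

**Theorem 2.** *Under Assumption 1, suppose that*
$$\iint\operatorname{dist}(x,y)^{-(d-1)}\,d\pi_i(x)\,d\pi_i(y)<\infty,\qquad i=0,1 .$$
*Then $\pi_t$ is absolutely continuous for almost every $t\in(0,1)$.*

In $\mathbb R^d$ the conclusion fails for measures of any dimension below $d-\frac12$. Indeed, take both endpoints on $\mathcal C\times[0,1]^{d-1}$, where $\mathcal C$ is a Cantor set of box dimension less than $\frac12$. Then $(1-t)\mathcal C+t\mathcal C$ is a null set for every $t$.

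**Proposition 3.1 (Sharpness).** *An estimate $\int_I\|p_t\|_{W^{s,1}}\,dt\le C\|p_0\|_{q_0}\|p_1\|_{q_1}$ can hold only if $s\le2-1/q_0-1/q_1$. Theorem 2 fails if $d-1$ is replaced by any smaller exponent.*

We next apply Theorem 1 to sampling. Let $\hat v$ be a learned field whose $C^2$ norm on $I\times S^d$ is at most $L\ge1$. On a grid of $I$ with mesh $\Delta$, run
$$Y_{k+1}=\operatorname{Exp}_{Y_k}\big((t_{k+1}-t_k)\,\hat v(t_k,Y_k)\big),\qquad Y_0\sim\pi_0,$$
and let $\hat\pi$ be the law of the output.

**Corollary 3.2.** *Let $M=S^d$, $d\ge7$, and let $p_0,p_1$ be measurable with $0<m_1\le p_0,p_1\le M_1$. Suppose that $\Delta\le c/L$ for a small dimensional constant $c$, and that*
$$\int_I\mathbb E|\operatorname{div}(\hat v-v)(t,X_t)|\,dt\le\varepsilon\le1 .$$
*If $\|\hat v-v\|_\infty\le\varepsilon$, then*
$$\mathrm{TV}(\hat\pi,\pi_{1-\delta})\le \mathrm{TV}(\pi_0,\pi_\delta)+C(L^2\Delta+\varepsilon).$$
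*If instead $\|\hat v\|_\infty\le2\pi$ and $\mathbb E\|(\hat v-v)(t,X_t)\|^2\le\varepsilon^2$ for $t\in I$, the same bound holds with $\varepsilon^{1-\kappa}$ in place of $\varepsilon$. Here $C$ also depends on $m_1$ and $M_1$.*

Approximating the endpoints by continuous functions in (2) shows that $v$ is continuous on $I\times S^d$. It also shows that $\mathrm{TV}(\pi_0,\pi_\delta)$ and $\mathrm{TV}(\pi_{1-\delta},\pi_1)$ tend to zero with $\delta$. By Theorem 1, $v\in L^1(I;W^{1,1})$. Smooth fields meeting the accuracy hypotheses therefore exist for every $\varepsilon>0$.

**Remark.** We do not settle the dimensions $2\le d\le6$, and we do not track the dependence of the constants on $d$. We do not claim that the weights at $t=\frac12$ are optimal.

## 4 Score Regularity: Manifolds with a Flat Factor

One flat direction is enough to destroy Theorem 1.

**Proposition 4.1.** *Let $M=\mathbb R\times N$ with $N$ complete. There is a compactly supported Hölder continuous density $p_0=p_1$ such that $p_t\notin W^{1,1}$ for every $t\in(0,1)$. The same holds on $(\mathbb R/2\pi\mathbb Z)^d$, with a density that is also bounded below.*

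This covers $\mathbb R^d$. It also covers the SPD manifold with the affine-invariant metric, where $\log\det$ splits off a line.

## 5 Proof Sketch and Intermediate Results

The proof has three steps.

1. We write the pairing of $p_t$ with a test function as an integral of three Fourier transforms in $\mathbb R^n$.
2. On each ray of frequency space, we use oscillation in both time and distance.
3. We sum over rays. One of the three functions is bounded, and this limits the number of rays on which its transform can be large.

From now on, functions on $M$ are supported in a fixed ball $K$, which we enlarge when needed. On the sphere, $K=M$. The letters $A$ and $\lambda$ range over $\{1,2,4,\dots\}$. We write
$$Ef(\xi)=\int_Mf(x)e^{-i\xi\cdot x}\,dV(x),\qquad\xi\in\mathbb R^n .$$

### 5.1 Fourier Representation

For $w\in\{1,\partial_ta,\partial_tb\}$ and smooth real functions $f$, $g$, $h_t$, define
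$$\Lambda(f,g,h)=\int_I\iint w\,f(x)\,g(y)\,h_t(ax+by)\,dV(x)\,dV(y)\,dt,$$
where $a,b,w$ are evaluated at $(t,u(x,y))$. The choice $w=1$ gives the density. The other two give the ambient components of the flux, because $\dot X_t=\partial_ta\,X_0+\partial_tb\,X_1$.

To treat nearly antipodal pairs, fix $L_0$ with $\pi^2-u\le L_0$ on $K\times K$. Fix $\varphi\in C_c^\infty(\frac12,2)$ with $\sum_A\varphi(As)=1$ for $0<s\le1$. For each $A$, introduce the variable $\rho$ and the functions $\alpha,\beta$ by
$$u=\pi^2-L_0\rho/A,\qquad a=Ae^{\alpha},\qquad b=Ae^{\beta}.$$

**Lemma 5.1.** *We have $\Lambda=\sum_A\Lambda_A$, where*
$$\Lambda_A=\int_I\int W_A(t,\rho)\int_{\mathbb R^n}Ef(a\xi)\,Eg(b\xi)\,\overline{Eh_t(\xi)}\,d\xi\,d\rho\,dt,$$
$$W_A=(2\pi)^{-n}\,w\,\varphi(\rho)\,ab\,\frac{\sin\sqrt u}{2\sqrt u}\,\frac{L_0}{A}.$$

### 5.2 The Estimate on One Ray

In the logarithmic radial variable $r$, dilations become translations. Let $\mathcal I_0=[-1,1]$, and let $\mathcal I_j=\{2^{j-1}<|\mu|\le2^j\}$ for $j\ge1$. For functions $F(r)$ and $H(t,r)$ put
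$$|F|_j=\|\widehat F\|_{L^2(\mathcal I_j)},\qquad |H|_{l,\gamma}^2=\int_I|\tau|^{-2\gamma}\,|H(t,\cdot)|_l^2\,dt .$$
With $J=\max(j,k)$, let
$$c^\gamma_{jkl}=2^{-|j-k|/2}\,2^{-\gamma(J-l)}\,\mathbf 1_{l\le J+1}.$$
For $\gamma>0$, the sum of $c^\gamma_{jkl}$ over any two indices is bounded uniformly in the third.

**Lemma 5.2.** *For $0<\gamma\le1$ and smooth $F,G,H$ with compact support in $r$,*
$$\Big|\int_I\iint W_A\,F(r+\alpha)\,G(r+\beta)\,\overline{H(t,r)}\,dr\,d\rho\,dt\Big|\lesssim A^3\sum_{j,k,l}c^\gamma_{jkl}\,2^{-l/2}\,|F|_j\,|G|_k\,|H|_{l,\gamma}.$$

### 5.3 Summing over Rays

Let $\Omega$ be the Euclidean unit sphere of $\mathbb R^n$. For a cutoff $\zeta\in C_c^\infty(\mathbb R)$ define
$$N_{\lambda,j}f(\omega)=\big|\,r\mapsto\zeta(r)\,Ef(\lambda e^r\omega)\,\big|_j,\qquad\omega\in\Omega .$$
The next two lemmas hold for every $\zeta$, with constants depending on it. We therefore let $\zeta$ change from line to line within a fixed finite list.

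For a weight $m\ge0$ on $\Omega$, set
$$\|m\|_{(\lambda)}^2=\sup_{\omega_0\in\Omega,\ R\ge1}\ \frac{\lambda^d}{R}\int_{|\omega-\omega_0|\le R/\lambda}m^2\,d\omega .$$
Directly from the definition,
$$\|m\|_{(\lambda)}\le\|m\|_{(A\lambda)}\le A^{d/2}\|m\|_{(\lambda)}.\tag{5}$$

**Lemma 5.3.** *For bounded $h$, we have $\|N_{\lambda,j}h\|_{(\lambda)}\lesssim2^{j/2}\lambda^{-1}\|h\|_\infty$.*

**Lemma 5.4.** *Let $d\ge7$ and $s\in\{0,\frac12\}$. If $\|m_{\lambda,j}\|_{(\lambda)}\le1$ for all $\lambda$ and $j$, then*
$$\sum_{\lambda,j}\lambda^{n-2s}\int_\Omega m_{\lambda,j}\,(N_{\lambda,j}f)^2\,d\omega\lesssim\|f\|_{H^{-s}}^2 .$$

The factor $2^{-l/2}$ in Lemma 5.2 cancels the growth in Lemma 5.3. What remains is the factor $\lambda^{-1}$, which is the gain of one derivative.

---

# Appendix

## A Additional Background

### A.1 Results from Harmonic Analysis

As a hypersurface of $\mathbb R^n$, $M$ bounds a convex set and has nonvanishing Gaussian curvature. We use four standard facts.

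**(F1)** For smooth $f$, $|Ef(\xi)|\lesssim(1+|\xi|)^{-d/2}$ (Stein, 1993, Chapter VIII).

**(F2)** For $R\ge1$, $\int_{|\xi|\le R}|Ef|^2\lesssim R\|f\|_2^2$ (Agmon and Hörmander, 1976).

**(F3)** Let $\chi\in C_c^\infty(\mathbb R^2)$, and let $\Psi$ be real and smooth with $|\Psi_{sz}|\ge c$ on $\operatorname{supp}\chi$. The operator with kernel $e^{i\nu\Psi(s,z)}\chi(s,z)$ has norm $\lesssim(1+|\nu|)^{-1/2}$ on $L^2(\mathbb R)$. The constant depends only on $c$, the support, and bounds for finitely many derivatives (Hörmander, 1973).

**(F4)** A compactly supported measure of finite $(d-1)$-energy belongs to $H^{-1/2}$ (Mattila, 2015, Chapter 3, applied in charts).

Regard a tangent field $Z$ as $\mathbb R^n$-valued. Integration by parts gives
$$E(\operatorname{div}Z)(\xi)=i\,\xi\cdot EZ(\xi).\tag{6}$$
Every $f\in H^{-1}$ supported in $K$ can be written as $f_0+\operatorname{div}Z$, with supports in a slightly larger ball and $\|f_0\|_2+\|Z\|_2\lesssim\|f\|_{H^{-1}}$. So (F2), (6) and interpolation give
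$$\int_{|\xi|\le R}|Ef|^2\lesssim R^{1+2s}\|f\|_{H^{-s}}^2,\qquad0\le s\le1.\tag{7}$$

### A.2 The Geodesic Coefficients

**Lemma A.1.** *The following hold for $t\in[\delta/2,1-\delta/2]$ and $\rho\in[\frac14,4]$, uniformly in $A$.*

1. *The functions $\alpha$, $\beta$, $W_A/A$ and all their derivatives in $(t,\rho)$ are bounded. Moreover $|\alpha_\rho|,|\beta_\rho|\gtrsim1$.*
2. *We have $\phi:=\alpha-\beta=-\tau\int_u^{\pi^2}\Gamma(t,u')\,du'$, where $\Gamma$ is smooth, $\Gamma>0$ and $\Gamma_u>0$, up to and including $u=\pi^2$. Hence $|\phi_\rho|\approx|\tau|/A$, and the higher $\rho$-derivatives of $\phi$ are $O(|\tau|/A)$.*
3. *In the variables $(t,u)$, we have $\alpha_t\beta_u-\alpha_u\beta_t=-\frac12$.*

**Proof.** The function $\sin\sqrt u/\sqrt u$ is $\pi^2-u$ times a function that is smooth and positive for $u\le\pi^2$. Therefore $\alpha+\log\rho$ and $\beta+\log\rho$ are fixed smooth functions of $(t,u)$. This gives the upper bounds in part 1.

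Put $\mathcal G(s,u)=\sum_{\ell\ge1}s^2/(\ell^2\pi^2-s^2u)$. The product formula for the sine gives
$$\alpha_u=\mathcal G(1,u)-\mathcal G(1-t,u),\qquad\beta_u=\mathcal G(1,u)-\mathcal G(t,u).$$
The derivative $\mathcal G_s=\sum_\ell2s\ell^2\pi^2(\ell^2\pi^2-s^2u)^{-2}$ is positive, and so is $\mathcal G_{su}$. Thus $(\pi^2-u)\alpha_u$ and $(\pi^2-u)\beta_u$ are positive. They extend continuously to $u=\pi^2$ with value 1, which completes part 1.

Next, $\phi_u=\tau\Gamma$ with $\Gamma=\int_{-1}^1\mathcal G_s(\frac12+s'\tau,u)\,ds'$. Also $\phi(t,\pi^2)=0$, because $\sin((1-t)\pi)=\sin(t\pi)$. This proves part 2.

For part 3, take $u=\Theta^2>0$, and put $P=\cot((1-t)\Theta)$ and $Q=\cot(t\Theta)$. Then
$$\alpha_t=-\Theta P,\qquad\beta_t=\Theta Q,\qquad\alpha_\Theta=(1-t)P-\cot\Theta,\qquad\beta_\Theta=tQ-\cot\Theta .$$
By the addition formula for the cotangent,
$$\alpha_t\beta_\Theta-\alpha_\Theta\beta_t=-\Theta\big(PQ-(P+Q)\cot\Theta\big)=-\Theta .$$
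Divide by $2\Theta$ and continue analytically to $u\le0$. ∎

## B Proof of Main Theorems

### B.1 A Common Bound

Let $f,g,h$ be smooth. Split the $\xi$-integral in $\Lambda_A$ with a partition of unity $1=\zeta_0(\xi)+\sum_\lambda\zeta(\log(|\xi|/\lambda))$, where $\zeta_0$ is supported in $|\xi|\le2$.

By Cauchy–Schwarz and (7), the term with $\zeta_0$ is at most
$$CA^{2+2s-n}\,\|f\|_{H^{-s}}\|g\|_{H^{-s}}\int_I\sup_{|\xi|\le2}|Eh_t|\,dt,\qquad s\in\{0,\tfrac12\}.$$
This is summable in $A$ and satisfies each of the bounds required below. Call the remaining part $\Lambda_A'$.

In its $\lambda$-th term, write $\xi=\lambda e^r\omega$ and apply Lemma 5.2 to
$$F=\zeta_1(r)Ef(A\lambda e^r\omega),\qquad G=\zeta_1(r)Eg(A\lambda e^r\omega),\qquad H=\zeta(r)e^{nr}Eh_t(\lambda e^r\omega).$$
Here $\zeta_1$ is a cutoff equal to 1 on a large fixed interval. It does not change the integral, because $\alpha$ and $\beta$ are bounded. With $(\bar N_{\lambda,l}h)^2=\int_I|\tau|^{-2\gamma}(N_{\lambda,l}h_t)^2\,dt$, we obtain
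$$|\Lambda_A'|\lesssim A^3\sum_{\lambda,j,k,l}\lambda^n\,c^\gamma_{jkl}\,2^{-l/2}\int_\Omega N_{A\lambda,j}f\;N_{A\lambda,k}g\;\bar N_{\lambda,l}h\;d\omega .\tag{8}$$
If $h_t=\operatorname{div}Z_t$, then (6) gives $\bar N_{\lambda,l}h\le\lambda\bar N_{\lambda,l}Z$, where the right side is summed over the components of $Z$.

### B.2 Proof of Theorem 1

*Estimate (3).* Take $\gamma=\kappa/2$ and $h=\operatorname{div}Z$, with $\int_I|\tau|^{-2\gamma}\|Z_t\|_\infty^2\,dt\le1$. Put $m_{\lambda,l}=\lambda2^{-l/2}\bar N_{\lambda,l}Z$. Lemma 5.3, squared and integrated in time, gives $\|m_{\lambda,l}\|_{(\lambda)}\lesssim1$. By (5),
$$\Big\|\sum_{k,l}c^\gamma_{jkl}\,m_{\lambda,l}\Big\|_{(A\lambda)}\lesssim A^{d/2}.$$
Lemma 5.4 at the scales $A\lambda$ now gives
$$\sum_{\lambda,j,k,l}\lambda^nc^\gamma_{jkl}\int_\Omega m_{\lambda,l}\,(N_{A\lambda,j}f)^2\lesssim A^{-n+d/2}\|f\|_2^2 .\tag{9}$$
The same holds for $g$. Cauchy–Schwarz in (8) yields $|\Lambda_A'|\lesssim A^{2-d/2}\|f\|_2\|g\|_2$, which is summable in $A$.

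*Estimate (4).* Take $\gamma=(1+\kappa)/2$, $\|g\|_\infty\le1$, and $h=\operatorname{div}Z$ with $\int_I|\tau|^{-2\gamma}\|Z_t\|_2^2\,dt\le1$. We have
$$c^\gamma_{jkl}\,2^{-l/2}=c^{\kappa/2}_{jkl}\,2^{-J/2}\le c^{\kappa/2}_{jkl}\,2^{-k/2}.$$
This time use the weight $m_{\lambda,k}=A\lambda2^{-k/2}N_{A\lambda,k}g$. Then (8) becomes
$$|\Lambda_A'|\lesssim A^2\sum_{\lambda,j,k,l}\lambda^nc^{\kappa/2}_{jkl}\int_\Omega m_{\lambda,k}\;N_{A\lambda,j}f\;\bar N_{\lambda,l}Z .$$
By Lemma 5.3 and (5), the weight has norm $O(1)$ at both scales $A\lambda$ and $\lambda$. Apply Cauchy–Schwarz, and then Lemma 5.4 to $f$ and to each $Z_t$. This gives $|\Lambda_A'|\lesssim A^{2-n/2}\|f\|_2$, which is again summable.

*Conclusion.* For smooth $f,g$, the bilinear expression (2) is smooth in $z$. Taking $w=1$, duality gives (3) and (4) for it.

The $i$-th ambient component of the flux is the sum of two terms. One has $w=\partial_ta$ and inputs $(x_if,g)$. The other has $w=\partial_tb$ and inputs $(f,y_ig)$. The covariant derivative is the tangential part of the ambient derivative, so the flux obeys the same estimates.

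The density and the flux are continuous bilinear maps from $L^1\times L^1$ to $L^1(I\times M)$. Approximate $p_0,p_1$ in $L^2$ by smooth functions. By (3) and Cauchy–Schwarz in $t$, the resulting densities and fluxes converge in $L^1(I;W^{1,1})$, and (3) passes to the limit. For (4), choose uniformly bounded approximations of $p_1$ and use weak lower semicontinuity. ∎

### B.3 Proof of Theorem 2

Take $w=1$, $\gamma=\frac14$ and $\|h\|_\infty\le1$. Put $m_{\lambda,l}=\lambda2^{-l/2}\bar N_{\lambda,l}h$, so that $\|m_{\lambda,l}\|_{(\lambda)}\lesssim1$ by Lemma 5.3.

Compared with the proof of (3), the sum (8) has an extra factor $\lambda^{-1}=A(A\lambda)^{-1}$. We repeat (9) using Lemma 5.4 with $s=\frac12$, and obtain
$$|\Lambda_A'|\lesssim A^{3-d/2}\,\|f\|_{H^{-1/2}}\|g\|_{H^{-1/2}} .$$
This is summable for $d\ge7$. Thus (2) is a bounded bilinear map from $H^{-1/2}\times H^{-1/2}$ to $L^1(I\times M)$.

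By (F4), there are smooth probability densities converging to $\pi_0$ and $\pi_1$ both weakly and in $H^{-1/2}$. Their interpolating densities are Cauchy in $L^1(I\times M)$. The endpoint laws have no atoms, so antipodal pairs have probability zero and (1) is almost surely continuous. The $L^1$ limit is therefore a density of the measure $dt\,d\pi_t$. Since $\delta$ is arbitrary, the theorem follows. ∎

### B.4 Proof of Corollary 3.2

We use the continuous-time interpolation of Guan et al. For $t=t_k+s$ in the $k$-th step, let
$$F_s(x)=\operatorname{Exp}_x(s\hat v(t_k,x)),\qquad\tilde v_t=(\partial_sF_s)\circ F_s^{-1}.$$
In ambient coordinates, $\operatorname{Exp}_x\nu$ is a smooth function of the form $x+\nu+O(|\nu|^2)$. Hence
$$\|F_s-\mathrm{id}\|_{C^1}\lesssim sL,\qquad\|\partial_sF_s-\hat v(t,F_s)\|_{C^1}\lesssim sL^2 .$$
So $F_s$ is a diffeomorphism, and $\|\tilde v_t-\hat v_t\|_{C^1}\lesssim L^2\Delta$.

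The law of the interpolated sampler solves the continuity equation for $\tilde v$. The density $p_t$ solves the same equation with source $\operatorname{div}(p_t(\tilde v_t-v_t))$, which is integrable by Theorem 1. Duhamel's formula gives
$$2\,\mathrm{TV}(\hat\pi,\pi_{1-\delta})\le2\,\mathrm{TV}(\pi_0,\pi_\delta)+\int_I\!\int\Big(p_t|\operatorname{div}(\tilde v-v)|+\|\operatorname{grad}p_t\|\,\|\tilde v-v\|\Big)dV\,dt .$$
By (3), replacing $\tilde v$ with $\hat v$ costs $O(L^2\Delta)$, and the first claim follows.

For the second claim, split the gradient term at $|\tau|=\varepsilon^2$. On $|\tau|\le\varepsilon^2$, use $\|\hat v-v\|_\infty\le3\pi$ and (3). The contribution is at most
$$C\Big(\int_{|\tau|\le\varepsilon^2}|\tau|^{-\kappa}dt\Big)^{1/2}\lesssim\varepsilon^{1-\kappa}.$$
On the rest, use the lower bound for $p_t$, Cauchy–Schwarz and (4). The contribution is at most
$$C\varepsilon\Big(\int_{|\tau|>\varepsilon^2}|\tau|^{-1-\kappa}dt\Big)^{1/2}\lesssim\varepsilon^{1-\kappa}.\qquad∎$$

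## C Auxiliary Results for Proof of Main Theorems

### C.1 Proof of Lemma 5.1

Define $\Lambda_A$ by inserting $\varphi(A(\pi^2-u(x,y))/L_0)$ into $\Lambda$. Near antipodal pairs, $w=O((\pi-\operatorname{dist}(x,y))^{-1})$, which is integrable. Hence $\Lambda=\sum_A\Lambda_A$.

Fix $t$ and $A$. Let $\delta_\epsilon$ be a smooth compactly supported approximate identity, and put
$$h^\epsilon(x)=2\,h_t\big(x/\sqrt{q(x)}\big)\,\delta_\epsilon(q(x)-1)$$
on the cone over $M$, and zero elsewhere. Treat $u$ as a free parameter. Fourier inversion gives
$$\iint f(x)g(y)\,h^\epsilon(ax+by)\,dV\,dV=(2\pi)^{-n}\int Ef(a\xi)\,Eg(b\xi)\,\overline{\widehat{h^\epsilon}(\xi)}\,d\xi .$$
Multiply by $w\,\varphi(\rho)\,ab\,\sin\sqrt u/(2\sqrt u)$ and integrate in $u$.

On the left, we have
$$q(ax+by)-1=2ab\,\big(\langle x,y\rangle-\cos\sqrt u\big).$$
As a function of $u$, this vanishes only at $u(x,y)$, and its derivative there is $ab\sin\sqrt u/\sqrt u$. So the left side tends to the integrand of $\Lambda_A$ at time $t$.

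On the right, $\widehat{h^\epsilon}(\xi)=\int_0^\infty2\delta_\epsilon(s^2-1)\,s^d\,Eh_t(s\xi)\,ds$, which tends to $Eh_t(\xi)$. By (F1) the integrand is $O((1+|\xi|)^{-3d/2})$, and $3d/2>n$. Dominated convergence finishes the proof. ∎

### C.2 Proof of Lemma 5.2

Write $\mu=\mu_1+\mu_2$ and
$$U(t,\mu_1,\mu)=\frac1A\int W_A\,e^{i(\mu_1\alpha+\mu_2\beta)}d\rho=\frac1A\int W_A\,e^{i(\mu_1\phi+\mu\beta)}d\rho .$$
The form to be estimated equals $A(2\pi)^{-2}\iint\widehat F(\mu_1)\widehat G(\mu_2)\,\mathcal K\,d\mu_1d\mu_2$, where
$$\mathcal K=\int_I\overline{\widehat H(t,\mu)}\;U(t,\mu_1,\mu)\,dt .$$
Let $\mathcal R$ be the region where $\mu_1\in\mathcal I_j$, $\mu_2\in\mathcal I_k$ and $\mu\in\mathcal I_l$. It is empty unless $l\le J+1$. By Cauchy–Schwarz, it suffices to prove
$$\|\mathcal K\|_{L^2(\mathcal R)}\lesssim A^2\,c^\gamma_{jkl}\,2^{-l/2}\,|H|_{l,\gamma}.\tag{10}$$

**Step 1: an oscillatory integral estimate.** We claim that for each $\mu$ and each $\eta\in L^2(I)$,
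$$\int_{\mathbb R}\Big|\int_I\eta(t)\,U(t,\mu_1,\mu)\,dt\Big|^2d\mu_1\lesssim\frac{A^2}{1+|\mu|}\,\|\eta\|_2^2 .\tag{11}$$

First suppose that $\eta$ is supported where $\tau=\vartheta s$ with $1\le s\le2$, for some $\vartheta=\pm2^{-i}$, $i\ge2$. Set
$$z=-\frac{A\phi}{\vartheta}=sL_0\int_0^\rho\Gamma(t,\pi^2-L_0\rho'/A)\,d\rho' .$$
Then $z\approx1$ and $\partial_\rho z=sL_0\Gamma\approx1$. The change of variables $(s,\rho)\mapsto(s,z)$ and its inverse have bounded derivatives of all orders, uniformly in $A$ and $\vartheta$. In these variables,
$$\int_I\eta\,U\,dt=|\vartheta|\int e^{-i\mu_1\vartheta z/A}\,T(z)\,dz,\qquad T(z)=\int e^{i\mu\beta(s,z)}\chi(s,z)\,\eta(\tfrac12+\vartheta s)\,ds,$$
with a uniformly smooth, compactly supported amplitude $\chi$.

By Lemma A.1, along a level curve of $\phi$,
$$\frac{d\beta}{dt}=\beta_t-\beta_u\frac{\phi_t}{\phi_u}=\frac{\beta_t\alpha_u-\beta_u\alpha_t}{\phi_u}=\frac1{2\tau\Gamma}.$$
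Thus $\partial_s\beta=1/(2s\Gamma)$ at fixed $z$. Since $\partial_zu=-1/(As\Gamma)$, we get
$$A\,\partial_z\partial_s\beta=\frac{\Gamma_u}{2s^2\Gamma^3}.$$
The right side is bounded below and has bounded derivatives.

Cover the support of $\chi$ by boundedly many small rectangles. On each of them, $\beta=\beta_1(s)+\beta_2(z)+A^{-1}\Psi(s,z)$, where $\Psi$ satisfies the hypotheses of (F3) uniformly. Therefore
$$\|T\|_2^2\lesssim(1+|\mu|/A)^{-1}\,|\vartheta|^{-1}\,\|\eta\|_2^2 .$$

Up to reflection, $\mu_1\mapsto\int\eta U\,dt$ is the Fourier transform of $\phi\mapsto A\,T(-A\phi/\vartheta)$. This function has squared norm $A|\vartheta|\,\|T\|_2^2$, so Plancherel gives (11) for this $\eta$. It is supported where $|\phi|\approx|\vartheta|/A$. These sets have bounded overlap as $\vartheta$ varies, so (11) follows for general $\eta$.

**Step 2: $|j-k|\ge C_0$, with $C_0$ large.** Here $|l-J|\le2$. By Lemma A.1(1), the $\rho$-derivative of the phase has size $\approx2^J$. One integration by parts gives $|U|\lesssim2^{-J}$.

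For fixed $\mu$, the variable $\mu_1$ ranges over a set of measure $\lesssim2^{\min(j,k)}$. Hence
$$\|\mathcal K\|_{L^2(\mathcal R)}\lesssim2^{-J}2^{\min(j,k)/2}\,|H|_{l,\gamma}=2^{-J/2}2^{-|j-k|/2}\,|H|_{l,\gamma},$$
which implies (10).

**Step 3: $|j-k|<C_0$.** Put $\theta=C_1A2^{l-J}$ with $C_1$ large, and split the time integral at $|\tau|=\theta$. By (11), the part $|\tau|\le\theta$ contributes at most
$$CA\,2^{-l/2}\,\theta^\gamma\,|H|_{l,\gamma}.$$

The part $|\tau|>\theta$ is empty unless $\theta<\frac12$, and then $|\mu_1|\approx2^J$ on $\mathcal R$. On this part,
$$|\mu_1\phi_\rho|\approx2^J|\tau|/A\ge C_12^l,$$
which dominates $|\mu\beta_\rho|$. The higher $\rho$-derivatives of the phase are $O(2^J|\tau|/A)$. Two integrations by parts give $|U|\lesssim4^{-l}(\theta/|\tau|)^2$. By Cauchy–Schwarz in $t$, this part contributes at most
$$C\,2^{J/2}4^{-l}\theta^2\Big(\int_{|\tau|>\theta}|\tau|^{2\gamma-4}dt\Big)^{1/2}|H|_{l,\gamma}\lesssim A^{1/2}\,2^{-3l/2}\,\theta^\gamma\,|H|_{l,\gamma}.$$
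Since $\theta^\gamma\lesssim A\,2^{-\gamma(J-l)}$, both parts satisfy (10). ∎

### C.3 Proof of Lemma 5.3

Let $\|h\|_\infty\le1$, and let $B=\{|\omega-\omega_0|\le R/\lambda\}$. We must show
$$\lambda^n\int_B(N_{\lambda,j}h)^2\,d\omega\lesssim R\,2^j/\lambda .\tag{12}$$
Write $D=\xi\cdot\nabla$ for the radial derivative. It equals $\partial_r$ in the coordinates $\xi=\lambda e^r\omega$.

**First bound.** For $f\in L^2$ we claim that
$$\lambda^n\int_\Omega(N_{\lambda,j}f)^2\lesssim2^j\|f\|_2^2 .\tag{13}$$
Let $\Phi(\lambda e^r\omega)=\zeta(r)e^{-nr}\psi(r,\omega)$, where $\psi$ has $r$-frequencies in $\mathcal I_j$ and $\lambda^n\|\psi\|_2^2=1$. By duality it suffices to show $\|\widehat\Phi\|_{L^2(K)}^2\lesssim2^j$.

We have $\|\Phi\|_2\lesssim1$ and $\|D\Phi\|_2\lesssim2^j$. The fundamental theorem of calculus along the rays through $K$ gives
$$\|\widehat\Phi\|_{L^2(K)}^2\lesssim\|\widehat\Phi\|_2\,\big(\|\widehat\Phi\|_2+\|D\widehat\Phi\|_2\big).$$
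Since $D\widehat\Phi=-\widehat{(D+n)\Phi}$, Plancherel proves (13). In particular, (12) holds when $R\ge\lambda/2$.

**Second bound.** Now let $R<\lambda/2$. Choose Euclidean orthonormal coordinates $x=(x',x_n)$ with $\omega_0=e_n$. Let $\mathbf n=(\mathbf n',\mathbf n_n)$ be the Euclidean unit normal of $M$. We claim that
$$\lambda^n\int_B(N_{\lambda,j}f)^2\lesssim\int_{|\xi'|\le CR}|Ef|^2\,d\xi\lesssim R\int_K\frac{|f|^2}{|\mathbf n'|}\,dV .\tag{14}$$
The first inequality is Plancherel in $r$.

For the second, partition $K$ according to the largest component $\mathbf n_i$ of $\mathbf n'$ and its sign. By convexity, each piece is a graph over $\{x_i=0\}$. Apply Plancherel in all frequency variables except $\xi_i$, and then integrate over $|\xi_i|\le CR$.

We also need, uniformly in $\omega_0$ and $\eta>0$,
$$\int_{K\cap\{|x_n|\le\eta\}}\frac{dV}{|\mathbf n'|}\lesssim\eta,\qquad\int_{K\cap\{|x_n|>\eta\}}\frac{dV}{x_n^2\,|\mathbf n'|}\lesssim\frac1\eta .\tag{15}$$
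Since $x\cdot\nabla q=2$ on $M$, we have $|x\cdot\mathbf n|\gtrsim1$ on $K$. So $|\mathbf n'|\gtrsim1$ wherever $|x_n|$ is small. On each graph above, $x_n$ is one of the coordinates, and this gives the first bound for small $\eta$.

For larger $\eta$, use $\int_K|\mathbf n'|^{-1}dV\lesssim1$. This holds because the Gauss map is a diffeomorphism onto its image and $d\ge2$. The second bound in (15) follows from the first by dyadic summation.

**Conclusion.** Write $h=h_0+x_nh_1$, where
$$h_0=h\,\mathbf 1_{|x_n|\le\eta},\qquad h_1=x_n^{-1}h\,\mathbf 1_{|x_n|>\eta}.$$
At $\xi=\lambda e^r\omega$, differentiation under the integral gives
$$E(x_nh_1)=\omega_n^{-1}\big(i\lambda^{-1}e^{-r}\,\partial_rEh_1-\omega'\cdot E(x'h_1)\big).$$
On $B$ we have $\omega_n\ge\frac12$ and $|\omega'|\le R/\lambda$. On the band $\mathcal I_j$, the derivative $\partial_r$ costs a factor $O(2^j)$ and a change of cutoff.

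Apply the better of (13) and (14) to each of $h_0$, $h_1$ and $x'h_1$, and use (15). This gives
$$\lambda^n\int_B(N_{\lambda,j}h)^2\lesssim\min(R,2^j)\Big(\eta+\frac{(2^j+R)^2}{\lambda^2\eta}\Big).$$
The choice $\eta=(2^j+R)/\lambda$ proves (12). ∎

### C.4 Proof of Lemma 5.4

It suffices to treat $s=0$. The case $s=1$ then follows from (6) and the decomposition $f=f_0+\operatorname{div}Z$. The case $s=\frac12$ follows by interpolation, with the weights held fixed.

**Dual form.** Say that a function has *type $j$ and size $e$* if it is a finite sum
$$\Phi(\xi)=\sum_\lambda\sqrt{m_{\lambda,j}(\omega)}\;\zeta(r_\lambda)\,\psi_\lambda(r_\lambda,\omega),\qquad r_\lambda=\log\frac{|\xi|}\lambda,\quad\omega=\frac\xi{|\xi|},$$
where each $\psi_\lambda$ has $r$-frequencies in $\mathcal I_j$ and $\sum_\lambda\lambda^n\|\psi_\lambda\|_2^2\le e^2$.

Let $d\sigma=\chi\,dV$, where $\chi\ge0$ is smooth, compactly supported and equal to 1 on $K$. By duality we must show
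$$\Big\|\sum_j\widehat{\Phi_j}\Big\|_{L^2(\sigma)}^2\lesssim\sum_je_j^2\tag{16}$$
for finitely many functions $\Phi_j$ of type $j$ and size $e_j$.

Decompose $\widehat\sigma=\sum_RS_R$ with a smooth dyadic partition, so that $S_R$ is supported in $|\xi|\le2R$ for $R=1,2,4,\dots$. The left side of (16) equals $\sum_{R,j,k}\mathcal Q_R(\Phi_j,\Phi_k)$, where
$$\mathcal Q_R(\Phi,\Phi')=\iint S_R(\xi-\xi')\,\Phi(\xi)\,\overline{\Phi'(\xi')}\,d\xi\,d\xi' .$$

**Decay in $R$.** By (F1), $\|S_R\|_\infty\lesssim R^{-d/2}$. Since $\sigma(B(x,\epsilon))\lesssim\epsilon^d$, we also have $\|\widehat{S_R}\|_\infty\lesssim R$. By the Riesz–Thorin theorem, convolution with $S_R$ maps $L^{4/3}$ to $L^4$ with norm $\lesssim R^{1/2-d/4}$.

Tile $\mathbb R^n$ by cubes $Q$ of side $R$. Each cube interacts with boundedly many others, so
$$|\mathcal Q_R(\Phi,\Phi')|\lesssim R^{1/2-d/4}\Big(\sum_Q\|\Phi\|_{L^{4/3}(Q)}^2\Big)^{1/2}\Big(\sum_Q\|\Phi'\|_{L^{4/3}(Q)}^2\Big)^{1/2}.\tag{17}$$

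Let $V_j(\xi)=\sum_\lambda m_{\lambda,j}(\omega)\,\mathbf 1_{\operatorname{supp}\zeta}(r_\lambda)$. The summands have bounded overlap. We claim that $\int_QV_j^2\lesssim R^2$ for every $Q$.

- A scale $\lambda\le CR$ contributes $\lesssim\lambda^n\int_\Omega m_{\lambda,j}^2\lesssim\lambda^2$. These contributions sum to $O(R^2)$.
- Only boundedly many larger scales meet $Q$. For each of them, $Q$ lies in a cone of aperture $O(R/\lambda)$ and a radial interval of length $O(R)$. The hypothesis on $m_{\lambda,j}$ bounds its contribution by $CR^2$.

A function of type $j$ and size $e$ satisfies $|\Phi|\le V_j^{1/2}\Xi$ with $\|\Xi\|_2\lesssim e$. Hölder's inequality then gives
$$\sum_Q\|\Phi\|_{L^{4/3}(Q)}^2\le\sum_Q\|V_j\|_{L^2(Q)}\|\Xi\|_{L^2(Q)}^2\lesssim R\,e^2 .$$
Combining this with (17),
$$|\mathcal Q_R(\Phi_j,\Phi_k)|\lesssim R^{3/2-d/4}\,e_je_k .\tag{18}$$

**Decay in $|j-k|$.** Suppose $j>k$. Each $\psi_\lambda$ in $\Phi_j$ is $2^{-j}$ times the $r$-derivative of a function with the same frequencies and comparable norm. Hence
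$$\Phi_j=2^{-j}(D\Phi'+\Phi''),$$
where $\Phi'$ and $\Phi''$ have type $j$ and size $O(e_j)$. Likewise, $D\Phi_k$ is a sum of two functions of type $k$ and size $O(2^ke_k)$.

Integration by parts gives
$$\mathcal Q_R(D\Phi',\Phi_k)=-\mathcal Q_R(\Phi',D\Phi_k)-\widetilde{\mathcal Q}_R(\Phi',\Phi_k),$$
where $\widetilde{\mathcal Q}_R$ has kernel $2nS_R+DS_R$. This kernel is $O(R)$ and is supported in $|\xi|\le2R$. By Young's inequality it satisfies (17) with some factor $R^C$. Therefore
$$|\mathcal Q_R(\Phi_j,\Phi_k)|\lesssim R^C\,2^{-|j-k|}\,e_je_k .\tag{19}$$

Use (18) when $|j-k|\le C'\log(2R)$, and (19) otherwise. Schur's test bounds the left side of (16) by a constant times
$$\sum_RR^{3/2-d/4}\log(2R)\;\sum_je_j^2 .$$
The dyadic series converges because $d>6$. ∎

## D Sharpness and Flat Examples

### D.1 Proof of Proposition 3.1

Use the coordinates of Section 2.1. Let $B$ be a small geodesic ball centered on the totally geodesic hypersurface $\Sigma=M\cap\{x_n=0\}$. Take $p_0=p_1$ uniform on $B\cap\{|x_n|\le\eta\}$. Then
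$$\|p_0\|_{q_0}\|p_1\|_{q_1}\approx\eta^{1/q_0+1/q_1-2}.$$

By (1), $p_t$ is supported in $B\cap\{|x_n|\le C\eta\}$. Work in a chart that has $x_n$ as a coordinate. Take a finite difference of $p_t$ of order greater than $s$, with step $3C\eta$ in that coordinate. The translates have disjoint supports, so this difference has $L^1$ norm $\gtrsim1$. Hence $\|p_t\|_{W^{s,1}}\gtrsim\eta^{-s}$. Letting $\eta\to0$ proves the first claim.

Normalized surface measure on $B\cap\Sigma$ has finite energy for every exponent below $d-1$. If it is used for both endpoints, then $X_t\in\Sigma$ for all $t$. ∎

### D.2 Proof of Proposition 4.1

First take $M=\mathbb R$. Let $\chi$ be smooth, positive on $(0,1)$ and zero elsewhere. Let $\lambda_j=2^{2^j}$, starting from an index so large that $\sum_j\lambda_j^{-1/8}\le\frac12$. Define the Hölder continuous density
$$p_0(x)=p_1(x)=c\,\chi(x)\Big(1+\sum_j\lambda_j^{-1/8}\cos(\lambda_jx^2)\Big).$$

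Fix $t\in(0,1)$, and put $s=(1-t)^2+t^2$ and $z=(1-t)x+ty$. Choose $\zeta\in C_c^\infty(0,\infty)$ with $\zeta\ge0$ and $\zeta(s)>0$. For $\lambda=\lambda_j$, let
$$T_j=\int\zeta(z)\,e^{-i\lambda z^2/s}\,p_t(z)\,dz .$$
If $p_t\in W^{1,1}$, integration by parts gives $T_j=O(1/\lambda)$.

On the other hand, $T_j$ is a combination, with absolutely summable coefficients, of the integrals
$$\iint\chi(x)\chi(y)\zeta(z)\,e^{i(\mu x^2+\nu y^2-\lambda z^2/s)}\,dx\,dy,\qquad\mu,\nu\in\{0\}\cup\{\pm\lambda_k\}.$$
Suppose that $\mu\ne\lambda$ and $j$ is large. There are two cases.

- If $|\mu|\ge\lambda^2$, the second $x$-derivative of the phase has size $\gtrsim\lambda^2$.
- Otherwise $\mu\le\lambda^{1/2}$. The first $x$-derivative is then monotone, and at most $-c_t\lambda$ on the support for some $c_t>0$.

In both cases van der Corput's lemma bounds the integral by $O(1/\lambda)$. The same applies if $\nu\ne\lambda$.

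When $\mu=\nu=\lambda$, the phase is $\lambda(tx-(1-t)y)^2/s$. Its critical line passes through $(1-t,t)$, where the nonnegative amplitude is positive. By stationary phase, the integral has modulus $\approx\lambda^{-1/2}$. Its coefficient is $c^2\lambda^{-1/4}/4$. Thus $|T_j|\gtrsim\lambda^{-3/4}$, and so $p_t\notin W^{1,1}$.

On $\mathbb R\times N$, multiply the endpoints by a smooth compactly supported density on $N$. The first coordinate interpolates linearly, and the marginal of a $W^{1,1}$ density is in $W^{1,1}$. So the conclusion carries over.

On the circle, the same example applies because its support has length less than $\pi$. Mixing each endpoint with the uniform law adds to a multiple of $p_t$ a constant and two convolutions of a bounded function with the indicator of an interval. These terms are Lipschitz, so the conclusion is unchanged. Taking the other coordinates uniform gives the torus. ∎
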